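# How Many Language Models Can Be Jointly Decontaminated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint decontamination selects one benchmark for $K$ audited models while controlling the global contamination rate (GCR), the expected fraction of selected items on which some model was trained. We ask how large $K$ can be, given $n$ candidates, $m$ known shared members, and a detector of fixed strength. Existing max-$p$ procedures support only a bounded number of models, however large $n$ and $m$ are. The same holds for every procedure that is valid under arbitrary dependence across models. When member scores are independent across models, this barrier can be removed, and we determine the limit that replaces it. For a Gaussian detector with separation $\mu$, the largest number of models that allows full power at level $\alpha$ is asymptotic to
$$
\alpha\cdot\min\Big\{e^{\mu\sqrt{2\log n}+\mu^2/2},\ e^{\mu\sqrt{2\log m}+\mu^2}\Big\}.
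$$
We also find the exact limiting power beyond this point. When $n=O(m)$, a conformal procedure with finite-sample GCR control reaches the threshold without knowing the score distributions. For general detectors, our bounds depend on the likelihood ratio in the extreme member tail.

## 1 Introduction

Models can be compared fairly only on common items that none of them has seen. Liu, Zeng and Wei (2026) turned this requirement into a selection problem. They compute one conformal $p$-value per item and model and take the maximum over models. They then select either directly (JMCS) or after rescaling by a fitted envelope (JECS). In their experiments, power survives as the number of models grows to 16.

Leaderboards contain many more models than that, and adding a model has two opposite effects. An item that has leaked into a fixed fraction of the models becomes easier to recognize, with error exponentially small in $K$. But the auditor must also rule out that an apparently clean item was seen by exactly one model, and there are now more places for that membership to hide. So how many models can one benchmark be certified for?

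We show that the second effect decides the answer. The limit does not depend on the size of the clean fraction or on the training fraction of the leaked items. It depends on how far into the upper tail of the member scores the data reach. For a Gaussian detector, auditing $K$ models takes $K^{(1+o(1))\log K/(2\mu^2)}$ candidates and calibration items, which is more than any polynomial in $K$.

The paper makes three contributions.

1. **A barrier.** As $K\to\infty$, the power of JMCS and JECS tends to zero for all sample sizes. No procedure that is valid under arbitrary cross-model dependence beats a rule that ignores the data (Theorem 3).
2. **A procedure that passes it.** Under independent member scores, Joint Tail Conformal Selection (JTCS) has full power for a growing number of models (Theorem 5).
3. **The exact capacity.** We prove an impossibility bound for all procedures and general detectors (Theorem 6). For Gaussian detectors we obtain the optimal limiting power, including constants, for every relative growth of $n$ and $m$ (Theorem 7).

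## 2 Preliminary

**Setup.** Let $M_i^k=1$ if candidate $i\le n$ was used to train model $k\le K$, and $M_i^k=0$ otherwise. Candidate $i$ is *jointly pure* if the vector $M_i$ is zero and *contaminated* otherwise. The auditor sees detection scores $T=(T_i^k)$, where large values suggest membership. The auditor also sees the scores $C=(C_\ell^k)$ of $m$ calibration items that are members of every model.

A procedure is a possibly randomized map from $(T,C)$ to a set $\mathcal S$ of candidates. Its error and power are
$$
\mathrm{GCR}=\mathbb E\,\frac{\#\{i\in\mathcal S:M_i\ne0\}}{1\vee|\mathcal S|},\qquad
\mathrm{Power}=\mathbb E\,\frac{\#\{i\in\mathcal S:M_i=0\}}{1\vee\#\{i:M_i=0\}}.
$$
The target level $\alpha\in(0,1)$ is fixed.

**Max-$p$ selection.** The conformal $p$-values and their maxima are
$$
p_i^k=\frac{1+\#\{\ell:C_\ell^k\le T_i^k\}}{m+1},\qquad p_i^*=\max_k p_i^k .
$$
JMCS applies the Benjamini–Hochberg (1995) procedure to the $p_i^*$. JECS applies it to $\widehat\pi_0\widehat F_{\rm fit}(p_i^*)$, using a data-driven threshold $\lambda\le0.9$. We need only two parts of its definition:
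$$
\widehat\pi_0=\frac{\#\{i:p_i^*>\lambda\}}{n(1-\widehat F_{\rm fit}(\lambda))},\qquad
\widehat F_{\rm fit}(t)=\widehat F_{\rm fit}(\lambda)+(1-\widehat F_{\rm fit}(\lambda))\widehat G_n(t)\quad(t>\lambda).\tag{1}
$$
Here $\widehat F_{\rm fit}(\lambda)\in[0,1)$, and $\widehat G_n$ is the empirical CDF of the maxima above $\lambda$.

## 3 The Capacity of a Joint Audit

### 3.1 Problem formulation

We require GCR control over a nonparametric class and measure power on a reference audit.

**Assumption 1 (Sampling).** The rows $(M_i,T_i)$ are independent of each other and of $C$. The entries of $C$ are independent, with $C_\ell^k\sim P_k$ for unknown continuous laws $P_k$. Whenever $M_i^k=1$, the law of $T_i^k$ given $M_i$ is $P_k$.

**Assumption 2 (Independent member scores).** Whenever $M_i^k=1$, the law of $T_i^k$ given $M_i$ and the other scores $T_i^{-k}$ is $P_k$.

Let $\mathcal P_{\rm dep}$ be the class of laws satisfying Assumption 1, and let $\mathcal P_{\rm ind}$ be the subclass that also satisfies Assumption 2.

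**Justification.** Assumption 1 makes the conformal $p$-values valid. Allowing dependent calibration columns would enlarge $\mathcal P_{\rm dep}$, so our impossibility result for that class would still hold. Assumption 2 is the usual setting of replicability analysis with independent studies. Neither assumption restricts membership patterns or non-member scores, because the auditor has no known non-members.

**The reference audit.** A *detector* is a pair of laws $P\neq Q$ with positive densities on $\mathbb R$ such that $L=dP/dQ$ is nondecreasing. Fix a detector, $\pi\in(0,1)$ and $\rho\in(0,1]$. The law $\mathbb G\in\mathcal P_{\rm ind}$ is modeled on the block design of Liu et al. (2026):

- Each candidate independently belongs to the *clean block* with probability $\pi$, and then $M_i=0$.
- Otherwise it belongs to the *remainder block*, and its memberships are i.i.d. Bernoulli$(\rho)$.
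- Given the memberships, all scores are independent, with law $P$ for members and $Q$ for non-members.

The *Gaussian detector* has $P=\mathcal N(0,1)$ and $Q=\mathcal N(-\mu,1)$ with $\mu>0$. Up to a shift, this is the score model of their synthetic experiment.

Let $\mathrm{Pow}_{\rm ind}$ be the supremum of the power under $\mathbb G$ over all procedures with $\mathrm{GCR}\le\alpha$ throughout $\mathcal P_{\rm ind}$. Define $\mathrm{Pow}_{\rm dep}$ in the same way. Selecting everything with probability $\alpha$, and nothing otherwise, is always valid. Hence a limiting power of $\alpha$ is trivial.

Define $z_\delta$ by $P(z_\delta,\infty)=\delta$, and put $\Lambda(\delta)=L(z_\delta)$. Since $L$ is nondecreasing, $\Lambda$ is nonincreasing, $Q$ is stochastically smaller than $P$, and
$$
Q(z_\delta,\infty)\le\delta/\Lambda(\delta).\tag{2}
$$

### 3.2 The max-$p$ barrier

**Theorem 3 (Bounded capacity).** *Fix any detector and let $K\to\infty$, with $n$ and $m$ depending arbitrarily on $K$.*

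*(a) The power of JMCS and of JECS under $\mathbb G$ tends to zero.*

*(b) $\limsup\mathrm{Pow}_{\rm dep}\le\alpha$.*

Part (a) holds because a pure item eventually receives a large $p$-value from some model by chance. Part (b) shows that a different statistic cannot repair this unless dependence is restricted. All proofs are in Appendix A.

### 3.3 Joint Tail Conformal Selection (JTCS)

To pass the barrier, a procedure must select items whose max-$p$ is close to one. JTCS ranks items by an average of their $p$-values and uses the maximum to estimate contamination. A hidden membership lands in the top $\delta$-tail of its model with probability about $\delta$. Each apparently clean item found in that tail therefore accounts for about $1/\delta$ possibly contaminated items.

**Algorithm 1 (JTCS).** The inputs are $(T,C)$, the level $\alpha$, and an integer $2\le j\le m$.

1. Set $\lambda=1-j/(m+1)$ and $\omega=\min_{q\in\{1,\dots,j-1\}}K^{1/q}\,m/(j-q)-1$.
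2. Call item $i$ *flagged* if $p_i^*>\lambda$. Compute $s_i=K^{-1}\sum_k p_i^k\,\mathbf 1\{p_i^k\le\lambda\}$.
3. Let $W(t)$ and $U(t)$ count the flagged and unflagged items with $s_i\le t$.
4. On the grid of multiples of $1/(K(m+1))$ in $[0,1]$, let $\hat t$ be the largest $t$ with $\omega(1+W(t))\le\alpha U(t)$. Set $\hat t=-1$ if there is none.
5. Return the unflagged items with $s_i\le\hat t$.

**Proposition 4 (Validity).** *For all $n,m,K$ and $j$, JTCS has $\mathrm{GCR}\le\alpha$ throughout $\mathcal P_{\rm ind}$.*

**Theorem 5 (Power).** *Fix any detector and put $\delta=j/m$. Suppose that $K\to\infty$, $\delta\to0$, $n\delta\to\infty$ and $j/\log K\to\infty$. If $\limsup K/\Lambda(2\delta)<\alpha$, then the power of JTCS under $\mathbb G$ tends to one.*

## 4 Main results

The ratio $K/\Lambda$ also limits every other procedure.

**Theorem 6 (Impossibility).** *Fix any detector. Suppose that $K\to\infty$, and let $\delta$ be a sequence with $\delta\cdot\min\{n,m\sqrt K\}\to0$. If $\liminf K/\Lambda(\delta)\ge x$ for some $x\in(0,\infty]$, then*
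$$
\limsup\mathrm{Pow}_{\rm ind}\le\frac{\alpha}{\min\{x,1\}}.
$$

The idea is that $Q$ contains, with weight about $1/\Lambda(\delta)$, a copy of $P$ whose top $\delta$-tail has been removed. So $K$ models can hide about $K/\Lambda(\delta)$ memberships per item. The missing tail goes unnoticed if the pool is too small to visit it, or if the calibration set is too small to show that most models have it.

**Theorem 7 (Exact capacity).** *Consider the Gaussian detector and put*
$$
K_{\rm pool}=e^{\mu\sqrt{2\log n}+\mu^2/2},\qquad K_{\rm cal}=e^{\mu\sqrt{2\log m}+\mu^2},\qquad K_0=\min\{K_{\rm pool},K_{\rm cal}\}.
$$
*If $n,m,K\to\infty$ and $K/K_0\to x\in[0,\infty]$, then*
$$
\mathrm{Pow}_{\rm ind}\longrightarrow
\begin{cases}
1,& x\le\alpha,\\
\alpha/x,&\alpha\le x\le1,\\
\alpha,&x\ge1.
\end{cases}
$$
*If $x<\alpha$ and $n=O(m)$, then JTCS with $j=\lceil m\log N/N\rceil$, where $N=\min\{n,m\}$, has power tending to one.*

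**Effect of the calibration size $m$.** The exponents of $K_{\rm pool}$ and $K_{\rm cal}$ have different constants because the effective calibration size is $m\sqrt K$. A tail too thin to be seen in any one calibration column can still be certified for most models together, by counting columns that visit it twice. The procedure in Appendix A.6 does this, and Theorem 6 shows that the resulting gain is optimal.

**Effect of the detection score.** Theorems 5 and 6 involve the detector only through $\Lambda$. Suppose that $n=O(m)$, $\log K=o(\log n)$ and $\Lambda(\log n/n)\sim\Lambda(1/(n\log n))$. The argument of Appendix A.7 then gives the same power curve with $K_0=\Lambda(1/n)$. A detector with bounded likelihood ratio has bounded capacity, whatever its average accuracy.

## 5 Related Work

**Benchmark data contamination.** The joint problem, the GCR, JMCS and JECS are due to Liu et al. (2026). Their theory concerns error control for a fixed number of models. Shihab, Akter and Sharma (2026) give information limits for detecting contamination of one model when both clean and seen controls are available. Carlini et al. (2022) argue that membership attacks should be judged at low false-positive rates. Our results show that this end of the ROC curve also governs the selection of non-members when there are many models.

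**Conformal selection and conjunction testing.** Bates et al. (2023) and Mary and Roquain (2022) study false discovery control with a single conformal score, and the latter also study the calibration size needed for power. Joint purity is a full conjunction in the sense of Benjamini and Heller (2008); see also Bogomolov (2023). Wang et al. (2022) reduce the conservatism of conjunction tests by filtering.

The closest method is the joint mirror procedure of Deng, He and Zhang (2023). It estimates false discoveries from items with one large coordinate and is valid in finite samples. In its standard form it selects only items with $p_i^*<1/2$, so the proof of Theorem 3(a) applies to it as well. The stopping rule of JTCS is that of Selective SeqStep+ (Barber and Candès, 2015), and Proposition 4 adapts the leave-one-out argument of Barber, Candès and Samworth (2020). Our contribution is the optimal dependence on $K$, for which we know of no earlier sharp result.

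**Mixture proportions and collision tests.** It is classical that a null component can hide inside an unknown alternative (Genovese and Wasserman, 2004; Blanchard, Lee and Scott, 2010). Our lower bounds quantify how this ambiguity accumulates over models. The factor $\sqrt K$ comes from ideas in uniformity testing: collision counts (Goldreich and Ron, 2000) and random perturbations (Paninski, 2008).

## 6 Conclusion

With a fixed detector, max-$p$ selection certifies a benchmark for only boundedly many models. Independence of member scores allows the number to grow. For Gaussian detectors it can grow to $(1+o(1))\alpha K_0$ with full power, and no further.

**Limitations.** Item difficulty correlates real detection scores across models, so Assumption 2 is an idealization. Theorem 3 shows that it cannot simply be dropped, and we leave intermediate dependence models open. The calibration term in Theorem 6 uses the freedom of the non-member scores, whereas the pool term essentially does not (Remark 11). The procedure of Appendix A.6 is valid over the whole class but is tuned to the reference audit. Convergence in Theorem 7 may be slow, and we report no experiments.

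## References

- Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.*
- Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.*
- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.*
- Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics.*
- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B.*
- Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *JMLR.*
- Bogomolov, M. (2023). Testing partial conjunction hypotheses under dependency, with applications to meta-analysis. *Electron. J. Stat.*; arXiv:2105.09032.
- Carlini, N. et al. (2022). Membership inference attacks from first principles. *IEEE S&P.*
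- Deng, L., He, K. and Zhang, X. (2023). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. arXiv:2304.10866.
- Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.*
- Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC.*
- Liu, Z., Zeng, H. and Wei, H. (2026). Provable joint decontamination for benchmarking multiple large language models. arXiv:2605.21543.
- Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Stat.*
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory.*
- Shihab, I. F., Akter, S. and Sharma, A. (2026). When is benchmark contamination detectable? Information limits and power-calibrated audits. arXiv:2608.07914.
- Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. *Ann. Statist.*

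## A Theoretical analysis

### A.1 Notation and auxiliary lemmas

Under $\mathbb G$, a clean row has i.i.d. scores from $Q$. A remainder row has i.i.d. scores from $\bar Q=\rho P+(1-\rho)Q$. The *witness* $k(i)$ of a contaminated item is the least $k$ with $M_i^k=1$.

Let $s_i^{-k}$ be $s_i$ with its $k$th summand deleted, so that $s_i^{-k}\le s_i\le s_i^{-k}+1/K$. In Algorithm 1, $p_i^k>\lambda$ exactly when $T_i^k$ is at least the $j$th largest calibration score of model $k$. Let $D_k$ be the $P_k$-mass above that score. Under Assumption 1, the $D_k$ are i.i.d. Beta$(j,m+1-j)$.

The number $n_1$ of pure items under $\mathbb G$ dominates a Bin$(n,\pi)$ variable. Hence $\mathbb E[1/(1\vee n_1)]\le2\,\mathbb E[1/(1+n_1)]\le2/(n\pi)$, and for every $\varepsilon>0$,
$$
\mathrm{Power}\le\mathbb G(|\mathcal S|\ge\varepsilon n)+2\varepsilon/\pi.\tag{3}
$$

**Lemma 8 (Hiding one membership).** *Fix $y\in(0,1)$ and put $\eta=(1-y)/2$. Let $K'\to\infty$ and $\kappa=y/K'$. Let $H\ll R$ be laws, possibly varying with $K'$, such that $u=\kappa\,dH/dR$ satisfies $u\le1$ and $\mathbb E_Hu\to0$. For $t\in\mathbb R^{K'}$, define*
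$$
g(t^{-k})=\mathbf 1\Big\{\max_{l\ne k}u(t^l)\le\eta,\ \sum_{l\ne k}u(t^l)\le1-\eta\Big\},\qquad a_k(t)=u(t^k)\,g(t^{-k}).
$$
*Then $\sum_ka_k\le1$. If $X\sim R^{\otimes K'}$ receives label $k$ with probability $a_k(X)$, and no label otherwise, then*
$$
\mathbb P(\text{label}=k,\ X\in dt)=\kappa\,H(dt^k)\,g(t^{-k})\,R^{\otimes(K'-1)}(dt^{-k}).\tag{4}
$$
*Moreover, $\mathbb E\,g(X^{-k})\to1$, and $\sum_ka_k(X)\to y$ in probability.*

*Proof.* If some $u(t^l)>\eta$, then only $a_l$ can be nonzero, and $a_l\le1$. If all $u(t^l)\le\eta$ and some $g(t^{-k})=1$, then $\sum_lu(t^l)\le1$. In the remaining case all $a_k$ vanish. This proves the first claim, and (4) follows from the definition of $u$.

We have $K'\mathbb E_Ru=y$ and $K'\mathbb E_Ru^2=y\,\mathbb E_Hu\to0$. Thus $\sum_lu(X^l)\to y<1-\eta$ and $\max_lu(X^l)\to0$ in probability. So all the indicators $g$ equal one with probability tending to one. ∎

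**Lemma 9 (Relabeling limits power).** *Let $\mathcal P$ be either class and fix $y\in(0,1)$. Suppose that a sequence of laws $\mathbb G'$ of $(M,T,C)$ satisfies the following.*

1. *$\mathbb G'$ is within total variation $o(1)$ of a mixture of laws in $\mathcal P$.*
2. *The laws of $(T,C)$ under $\mathbb G'$ and $\mathbb G$ are within total variation $o(1)$.*
3. *The probabilities $b_i=\mathbb G'(M_i\ne0\mid T,C)$ satisfy $n^{-1}\sum_i\mathbb E(y-b_i)_+\to0$.*

*Then every sequence of procedures valid on $\mathcal P$ has $\limsup\mathrm{Power}\le\alpha/y$ under $\mathbb G$.*

*Proof.* Condition on the data and on the procedure's randomization. Then
$$
\alpha+o(1)\ge\mathbb E_{\mathbb G'}\Big[\mathbf 1\{|\mathcal S|\ge\varepsilon n\}\frac{\sum_{i\in\mathcal S}b_i}{|\mathcal S|}\Big]
\ge y\,\mathbb G'(|\mathcal S|\ge\varepsilon n)-\frac{\sum_i\mathbb E(y-b_i)_+}{\varepsilon n}.
$$
Hence $\mathbb G(|\mathcal S|\ge\varepsilon n)\le\alpha/y+o(1)$. Apply (3) and let $\varepsilon\downarrow0$. ∎

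By Jensen's inequality, it suffices to check the third condition with $b_i$ conditioned on additional variables, such as the block of each row.

**Lemma 10 (Tail masses and separation).** *Suppose that $K\to\infty$, $\delta=j/m\to0$ and $j/\log K\to\infty$.*

*(a) $\max_k|D_k/\delta-1|\to0$ in probability, and $\omega\delta\le1+o(1)$.*

*(b) There are deterministic grid points $t_*$ and a constant $c>0$ such that, eventually,*
$$
\mathbb G(s_i>t_*\mid\text{clean})\le e^{-cK},\qquad
\mathbb G(E,\ s_i\le t_*+1/K\mid\text{remainder})\le e^{-cK}\,\mathbb G(E\mid\text{remainder})
$$
*for every $k$ and every event $E$ determined by $T_i^k$ and the $k$th column of $C$.*

*Proof.* (a) We have $\mathbb P(D_k\le d)=\mathbb P(\mathrm{Bin}(m,d)\ge j)$. Chernoff's bound gives $\mathbb P(|D_k/\delta-1|>\varepsilon)\le2e^{-c_\varepsilon j}$ for some $c_\varepsilon>0$, and we take a union bound over $k$. For $\omega$, use $q=\lceil\sqrt{j\log K}\rceil$, for which $K^{1/q}\to1$ and $q/j\to0$.

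(b) Given the block, the terms $p_i^k\mathbf 1\{p_i^k\le\lambda\}$ are i.i.d. over $k$ and lie in $[0,1]$. The truncation changes their mean by at most $\mathbb P(p_i^k>\lambda)\le\delta$. Let $F$ be the CDF of $P$. Since $m\to\infty$, the mean tends to $\bar s_0=\mathbb E_QF<1/2$ in the clean block. In the remainder block it tends to $\bar s_1=\rho/2+(1-\rho)\bar s_0>\bar s_0$.

Take $t_*\to(\bar s_0+\bar s_1)/2$. Apply Hoeffding's inequality to $s_i$ in the clean block and to $s_i^{-k}$ in the remainder block. The second bound follows because $s_i^{-k}\le s_i$ and $s_i^{-k}$ is independent of $E$ given the block. ∎

### A.2 Proof of Theorem 3

(a) Suppose that the largest $p_i^*$ selected by JECS is $t>\lambda$. By (1) and the step-up rule,
$$
\#\{i:\lambda<p_i^*\le t\}\le n\widehat\pi_0\widehat F_{\rm fit}(t)\le\alpha|\mathcal S|.
$$
In all cases, therefore, $|\mathcal S|\le\#\{i:p_i^*\le0.9\}/(1-\alpha)$. JMCS selects only items with $p_i^*\le\alpha$.

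Fix $t<1$. The probability that a non-member's $p$-value exceeds $t$ is positive for each $m$ and tends to $Q(z_{1-t},\infty)>0$. So it is at least some $c>0$ for all $m$. By stochastic ordering, the same bound holds for members. Independence of the columns gives $\mathbb G(p_i^*\le t)\le(1-c)^K$. Thus $\mathbb E|\mathcal S|/n\to0$ for both procedures, and (3) finishes the proof.

(b) Fix $y\in(0,1)$ and put $z=z_{1-\pi}$. Let $H_1$ and $H_2$ be $P$ conditioned on $(-\infty,z]$ and on $(z,\infty)$. Then
$$
\pi H_1+(1-\pi)H_2=P,\qquad \frac{dH_1}{dQ}\le\frac{L(z)}\pi,\qquad\frac{dH_2}{d\bar Q}\le\frac1{\rho(1-\pi)}.
$$
Draw $(T,C)$ from $\mathbb G$ and discard the memberships. Apply Lemma 8 with $K'=K$ independently to each row, using $(H,R)=(H_1,Q)$ for clean rows and $(H_2,\bar Q)$ for remainder rows. Its conditions hold because $u=O(1/K)$.

Let $\gamma_1,\gamma_2\to1$ be the two values of $\mathbb Eg$, and put $\gamma=\min\{\gamma_1,\gamma_2\}$. Keep a label with probability $\gamma/\gamma_1$ in the clean block and $\gamma/\gamma_2$ in the remainder block. Declare a row with label $k$ to be a member of model $k$ alone, and declare an unlabeled row pure. By (4),
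$$
\mathbb P(\text{label}=k,\ T_i^k\in\cdot\,)=\kappa\gamma\big(\pi H_1+(1-\pi)H_2\big)=\kappa\gamma P .
$$
So the resulting law belongs to $\mathcal P_{\rm dep}$. Its data have exactly the same law as under $\mathbb G$, and $b_i\to y$ in probability. Apply Lemma 9 and let $y\uparrow1$. ∎

### A.3 Proof of Proposition 4

Let $\hat t_i$ be the threshold obtained when item $i$ is replaced by an unflagged item with $s=0$. Let $W_{-i}(t)$ count the flagged items other than $i$ with $s\le t$. Neither quantity depends on row $i$.

If $i$ is selected, the replacement leaves both counts unchanged for all $t\ge s_i$, so $\hat t_i=\hat t$. For a contaminated $i$ with witness $k$, it follows that
$$
\frac{\mathbf 1\{i\in\mathcal S\}}{1\vee|\mathcal S|}\le\frac\alpha\omega\cdot\frac{\mathbf 1\{p_i^k\le\lambda\}\,\mathbf 1\{s_i^{-k}\le\hat t_i\}}{1+W_{-i}(\hat t_i)}.
$$
Given $C$, $M$ and all candidate scores except $T_i^k$, the event $p_i^k>\lambda$ has probability $D_k$. Inside an expectation we may therefore replace $\mathbf 1\{p_i^k\le\lambda\}$ by $(D_k^{-1}-1)\mathbf 1\{p_i^k>\lambda\}$. On the new event, $i$ is flagged and $s_i=s_i^{-k}$. Summing over contaminated items gives
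$$
\mathrm{GCR}\le\frac\alpha\omega\,\mathbb E\Big[\big(\max_kD_k^{-1}-1\big)\sum_{i\text{ flagged}}\frac{\mathbf 1\{s_i\le\hat t_i\}}{1+W_{-i}(\hat t_i)}\Big].
$$

For a flagged $i$ and $t\ge s_i$, the counts after replacement are $W(t)-1$ and $U(t)+1$. So whenever $s_i\le\hat t_i$, the threshold $\hat t_i$ equals the largest grid point $t^\circ$ with $\omega W(t^\circ)\le\alpha(U(t^\circ)+1)$. This point does not depend on $i$. The sum thus has at most $W(t^\circ)$ nonzero terms, each equal to $1/W(t^\circ)$, and it is at most one.

Finally, for every integer $1\le q<j$,
$$
\mathbb E\max_kD_k^{-1}\le\big(K\,\mathbb ED_1^{-q}\big)^{1/q}=\Big(K\prod_{r=1}^q\frac{m+1-r}{j-r}\Big)^{1/q}\le\frac{K^{1/q}m}{j-q}.
$$
Hence $\mathbb E\max_kD_k^{-1}-1\le\omega$. ∎

### A.4 Proof of Theorem 5

Put $\bar x=\limsup K/\Lambda(2\delta)<\alpha$ and take $t_*$ from Lemma 10. Given $C$, the number of flagged clean items is binomial. By (2) and Lemma 10(a), its mean is at most
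$$
\pi n\sum_k\frac{D_k}{\Lambda(D_k)}\le(\pi\bar x+o_P(1))\,n\delta .
$$
By Lemma 10(b), the expected number of flagged remainder items with $s_i\le t_*$ is at most $nK\delta e^{-cK}=o(n\delta)$. Since $n\delta\to\infty$ and $\omega\delta\le1+o(1)$, we obtain
$$
\omega(1+W(t_*))\le(\pi\bar x+o_P(1))\,n.
$$

All but $o_P(n)$ clean items are unflagged and have $s_i\le t_*$, so $U(t_*)\ge(\pi-o_P(1))n$. Therefore $\hat t\ge t_*$ with probability tending to one, and all these items are selected. The remainder block contains at most $n(1-\rho)^K=o(n)$ pure items in expectation, so the power tends to one. ∎

### A.5 Proof of Theorem 6

Fix $0<y<\min\{x,1\}$, and choose $B>2$ with $y<(1-2/B)x$. Put $K'=\lfloor(1-2/B)K\rfloor$ and $\kappa=y/K'$. Note that $\delta\to0$. Let $H$ be $P$ conditioned on $(-\infty,z_\delta]$.

For both $R=Q$ and $R=\bar Q$ we have $dP/dR\le1\vee L$. Hence, eventually,
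$$
u=\kappa\frac{dH}{dR}\le\frac{\kappa\,(1\vee\Lambda(\delta))}{1-\delta}\le1,\qquad
\mathbb E_Hu\le2\,\mathbb E_P\min\{1,\,2\kappa(1\vee L)\}.
$$
The last expectation tends to zero by dominated convergence. So Lemma 8 applies in both blocks, on any chosen set of $K'$ columns. As before, label $k$ means membership of model $k$ alone, and no label means purity. By (4), given label $k$ and all the other scores of the row, $T_i^k$ has law $H$.

After passing to subsequences, one of the following two cases holds.

**Case 1: $n\delta\to0$.** Draw $(T,C)$ from $\mathbb G$ and relabel the rows using the first $K'$ columns. Call the resulting law $\mathbb G'$. It satisfies conditions 2 and 3 of Lemma 9.

Independently in each labeled row, with probability $\delta$, replace the witness score by a draw from $P$ conditioned on $(z_\delta,\infty)$. The witness score now has conditional law $P$, so the modified law belongs to $\mathcal P_{\rm ind}$. The probability of any replacement is at most $n\delta\to0$. This gives condition 1.

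**Case 2: $m\delta\sqrt K\to0$.** Let $\xi_1,\dots,\xi_K$ be i.i.d., equal to $B$ with probability $1/(B+1)$ and to $-1$ otherwise. Then $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2=B$. Define
$$
\frac{dP_k}{dP}=1+\xi_kh,\qquad h=\mathbf 1_{(z_\delta,\infty)}-\frac{\delta}{1-\delta}\mathbf 1_{(-\infty,z_\delta]}.
$$
For small $\delta$ these are probability laws, and $P_k=H$ when $\xi_k=-1$.

Draw column $k$ of $C$ from $P_k$, and independently draw $T$ as under $\mathbb G$. With probability tending to one, at least $K'$ columns have $\xi_k=-1$. Relabel the rows using the first $K'$ such columns, and label nothing if there are fewer. Given $\xi$, the resulting law belongs to $\mathcal P_{\rm ind}$. Its mixture $\mathbb G'$ over $\xi$ therefore satisfies conditions 1 and 3.

For condition 2, only the law of $C$ has changed. We have $\mathbb E_Ph=0$ and $\mathbb E_Ph^2=\delta/(1-\delta)$. Put $\theta=m\delta/(1-\delta)$, and let $\xi_1'$ be an independent copy of $\xi_1$. The $\chi^2$-divergence of the new law of $C$ from the old one satisfies
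$$
1+\chi^2=\Big[\mathbb E\big(1+\xi_1\xi_1'\theta/m\big)^m\Big]^K\le\big[\mathbb E\,e^{\theta\xi_1\xi_1'}\big]^K\le(1+B^2\theta^2)^K\to1 .
$$
Here we used $e^v\le1+v+v^2$ for $|v|\le1$, together with $K\theta^2\to0$. This gives condition 2.

In both cases Lemma 9 bounds the limiting power by $\alpha/y$. Let $y\uparrow\min\{x,1\}$. ∎

**Remark 11.** The pool bound persists if validity is required only when all scores are independent given the memberships, with one common non-member law. Suppose that $n\delta\to0$, fix $0<y<x$, and put $\kappa=y/K$. Starting from $\mathbb G$, turn each non-member entry into a member independently with probability $\kappa\,dH/dQ$, evaluated at its score. New members then have law $H$, and the remaining non-members have law $(Q-\kappa H)/(1-\kappa)$.

Restoring the tail as in Case 1 costs at most $ny\delta$ in total variation. By the moment bounds in the proof of Lemma 8, each clean row is contaminated with conditional probability $1-e^{-y}+o_P(1)$. Remainder rows are contaminated with probability tending to one. Lemma 9, whose proof applies to any class, bounds the limiting power by $\alpha/(1-e^{-x})$. In the upper bound on the capacity, the constant $\alpha$ is only replaced by $-\log(1-\alpha)$.

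### A.6 Pooling the calibration tails

For the Gaussian detector, $L(t)=e^{\mu t+\mu^2/2}$ and $z_\delta=\sqrt{2\log(1/\delta)}+o(1)$ as $\delta\to0$. Hence
$$
\log\Lambda(\delta)=\mu\sqrt{2\log(1/\delta)}+\mu^2/2+o(1).\tag{5}
$$
Put $\zeta=\sqrt{2\log m}$ and write $\log(1/\delta)=\log m+w$. Concavity of the square root gives
$$
\log\Lambda(\delta)\le\mu\zeta+\mu^2/2+\mu w/\zeta+o(1),\quad\text{with equality when }w=O(\zeta).\tag{6}
$$

**Proposition 12.** *In the setting of Theorem 7, suppose that $m<n$ and $0<x<\alpha$. Then $\mathrm{Pow}_{\rm ind}\to1$.*

*Proof.* Since $m<n$, we have $e^{-\mu^2/2}K_{\rm cal}\le K_0\le K_{\rm cal}$. Hence $\log K=\mu\zeta+O(1)$. We use two tail levels:
$$
\delta=j/m\ \text{ with }j=\lceil K\log m\rceil,\qquad\delta'=\frac{\log N'}{N'}\ \text{ with }N'=\min\{n,m\sqrt K\}.
$$
Lemma 10 applies to $\delta$. Eventually $\delta'\le\delta$, and both $n\delta'$ and $m\delta'\sqrt K$ tend to infinity. By (5) and (6), there is a constant $A$ such that
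$$
K/\Lambda(\delta')\to x,\qquad K/\Lambda(2\delta)\le A .\tag{7}
$$
Fix $\varepsilon\in(0,1/2)$ so small that
$$
\varepsilon+\frac{\pi x}{1-\varepsilon}+4A\varepsilon<(\alpha-\varepsilon)\pi.\tag{8}
$$

**The procedure.** Put $z=z_{\delta'}$ and $\theta=\lfloor m/2\rfloor\delta'$. Take two disjoint groups of $\lfloor m/2\rfloor$ calibration items. Let $X_k$ and $X_k'$ count the scores above $z$ in column $k$ of the two groups, and define
$$
Z=\sum_k(X_k/\theta-1)(X_k'/\theta-1).
$$
Take $\lambda$ and $s_i$ from Algorithm 1 and $t_*$ from Lemma 10. Let $I=\{i:s_i\le t_*\}$ and $I^+=\{i:s_i\le t_*+1/K\}$, and set
$$
\widehat V=\varepsilon n+\frac{\#\{i\in I^+:\max_kT_i^k>z\}}{(1-\varepsilon)\delta'}+\frac2\delta\max_{|\mathcal B|\le\varepsilon K}\sum_{k\in\mathcal B}\#\{i\in I^+:p_i^k>\lambda\},
$$
where $\mathcal B$ ranges over sets of models. Return $I$ if $Z\le\varepsilon^3K/2$ and $\widehat V\le(\alpha-\varepsilon)|I|$. Otherwise return the empty set.

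**Validity.** Take any law in $\mathcal P_{\rm ind}$. All error terms in this step are uniform over the class. Put $r_k=P_k(z,\infty)/\delta'$ and $\Delta=\sum_k(r_k-1)^2$. Call model $k$ *thin* if $r_k<1-\varepsilon$.

The two factors in the $k$th term of $Z$ are independent, each with mean $r_k-1$ and variance at most $r_k/\theta$. Therefore $\mathbb EZ=\Delta$ and
$$
\operatorname{Var}Z\le\sum_k\Big(\frac{r_k^2}{\theta^2}+\frac{2r_k(r_k-1)^2}{\theta}\Big)\le\frac{2(K+\Delta)}{\theta^2}+\frac{2(1+\sqrt\Delta)\Delta}{\theta}.\tag{9}
$$
If more than $\varepsilon K$ models are thin, then $\Delta\ge\varepsilon^3K$. The output is then nonempty with probability at most $4\operatorname{Var}Z/\Delta^2$. This is $o(1)$ because $\theta\sqrt K\to\infty$.

Suppose instead that at most $\varepsilon K$ models are thin. Let $J$ be the set of contaminated items with $s_i^{-k(i)}\le t_*$. It contains every contaminated item of $I$, and $J\subseteq I^+$. For $i\in J$ with witness $k$, define
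$$
Y_i=\begin{cases}\mathbf 1\{p_i^k>\lambda\}/D_k,&k\text{ thin},\\ \mathbf 1\{T_i^k>z\}/(r_k\delta'),&\text{otherwise}.\end{cases}
$$
By Lemma 10(a), $\min_kD_k\ge\delta/2$ with probability $1-o(1)$. On that event, $\widehat V\ge\varepsilon n+\sum_{i\in J}Y_i$.

Condition on such a $C$, on $M$, and on all candidate scores other than the witness scores. This fixes $J$. By Assumptions 1 and 2, the $Y_i$ are then independent, with mean one and variance at most $2/\delta'$. Chebyshev's inequality gives
$$
\mathbb P(\widehat V<|J|)\le\frac{2}{\varepsilon^2n\delta'}+o(1)=o(1).
$$
When $\widehat V\ge|J|$, the contaminated fraction of the output is at most $\alpha-\varepsilon$. In both cases $\mathrm{GCR}\le\alpha-\varepsilon+o(1)$. So the procedure is eventually valid on all of $\mathcal P_{\rm ind}$.

**Power.** Under $\mathbb G$ we have $\Delta=0$, so (9) gives $Z=o_P(K)$. By Lemma 10(b), $I$ differs from the set of pure items by $o_P(n)$ elements, and hence $|I|=(\pi+o_P(1))n$. By the same lemma, remainder rows contribute $O(nKe^{-cK})=o(n)$ to $\widehat V$ in expectation.

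The number of clean rows with a score above $z$ is binomial, with mean at most $\pi nK\delta'/\Lambda(\delta')$ by (2). By (7) and $n\delta'\to\infty$, the second term of $\widehat V$ is at most $(\pi x/(1-\varepsilon)+o_P(1))n$.

Let $W_k$ count the clean rows with $p_i^k>\lambda$. Condition on $C$ with $\max_kD_k\le2\delta$, an event of probability $1-o(1)$. By (2) and (7), $W_k$ is binomial with mean at most $\nu=2An\delta/K$. Note that $\nu\ge2A\log m\to\infty$. Since $\mathbb E[(W_k-\nu)_+\mid C]\le\sqrt\nu$,
$$
\max_{|\mathcal B|\le\varepsilon K}\sum_{k\in\mathcal B}W_k\le\varepsilon K\nu+\sum_k(W_k-\nu)_+=(\varepsilon+o_P(1))K\nu .
$$
So the third term of $\widehat V$ is at most $(4A\varepsilon+o_P(1))n$. By (8), the procedure returns $I$ with probability tending to one, and its power tends to one. ∎

### A.7 Proof of Theorem 7

Each case distinction below is made along subsequences.

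**Upper bound.** We may assume $x>\alpha$. If $K_0=K_{\rm pool}$, take $\delta=1/(n\log n)$. Then (5) gives $K/\Lambda(\delta)\to x$.

If $K_0=K_{\rm cal}$, take $\delta=1/(m\sqrt K\log m)$. Apply (6) with $w=\frac12\log K+\log\log m$, and use $\frac{\mu}{2\zeta}\log K_{\rm cal}=\mu^2/2+o(1)$. This gives
$$
\log\frac K{\Lambda(\delta)}\ge\Big(1-\frac\mu{2\zeta}\Big)\log\frac K{K_{\rm cal}}-o(1),
$$
so $\liminf K/\Lambda(\delta)\ge x$. In both cases Theorem 6 gives the stated upper bound.

**Lower bound for $x<\alpha$.** Let $N=\min\{n,m\}$, $j=\lceil m\log N/N\rceil$ and $\delta=j/m$. Then $\delta\sim\log N/N$, $n\delta\ge\log N$ and $j\ge\log N$, while $\log K=O(\sqrt{\log N})$. By (5),
$$
\Lambda(2\delta)\sim e^{\mu\sqrt{2\log N}+\mu^2/2}\ge e^{-\mu^2/2}K_0 .
$$
If $n=O(m)$, then moreover $\Lambda(2\delta)\sim K_{\rm pool}\ge K_0$. So Proposition 4 and Theorem 5 show that JTCS is valid and has power tending to one whenever $n=O(m)$ or $x=0$. The remaining case, $m<n$ and $x>0$, is Proposition 12.

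**Lower bound for $x\ge\alpha$.** If $x<1$, fix $\alpha'\in(x,1)$. With probability $\alpha/\alpha'$, run a level-$\alpha'$ procedure whose power tends to one, and otherwise select nothing. This rule is valid at level $\alpha$ and has limiting power $\alpha/\alpha'$. Let $\alpha'\downarrow x$. If $x\ge1$, select everything with probability $\alpha$. ∎
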